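# What Entailment between Questions Determines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partition theory of Groenendijk and Stokhof, questions are ordered by entailment: *Who came?* entails *Did anybody come?* Shan and ten Cate (2002) showed how to read this order off the syntax of first order formulas. We ask whether the syntax can be read off the bare order.

We assume that the context guarantees at least two entities and leaves infinitely many non-rigid constants unmentioned. We show that the yes/no questions are first order definable in the order, and that every isomorphism between such orders respects answerhood. If moreover no symbol is rigid, then every isomorphism is induced by a translation that preserves connectives, quantifiers and identity, provided that the context has no six-element model or has one in which two entities are interchangeable. The proviso cannot be dropped: the outer automorphism of $S_6$ can turn a question with one *wh*-phrase into a question that needs at least four.

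## 1 The entailment order of questions

For Groenendijk and Stokhof (1984), a question divides the possible worlds into cells. We work with the first order version of this theory (Groenendijk 1999), as presented by Shan and ten Cate (2002).

Fix a countable signature with identity $\approx$, in which some function symbols may be marked as rigid. A *context* is a consistent set $T$ of sentences. We make two assumptions throughout.

- **(A1)** $T$ implies that there are at least two entities.
- **(A2)** Infinitely many non-rigid constants do not occur in $T$.

The *minimal context* says only that there are at least two entities. A constant as in (A2) is *fresh* if it occurs in none of the finitely many formulas under discussion. A *coin* is a sentence $c\approx d$, where $c,d$ are two fresh constants. In any world, we can make a coin true or false without disturbing anything else under discussion.

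A *world* is a model of $T$. Its *frame* is its domain together with the interpretation of the rigid symbols. We identify formulas that are equivalent given $T$, and write $\phi^w$ for the extension of $\phi$ in $w$.

The question $?\phi$ *separates* two worlds $w,v$ on the same frame if $\phi^w\ne\phi^v$. It thus divides the worlds on each frame into *cells*. We write $q\le r$, and say that $r$ *entails* $q$, if $r$ separates every pair that $q$ separates. We write $q\le_\chi r$ if this holds for pairs of worlds that satisfy the sentence $\chi$.

Identifying questions that entail each other gives a partial order $Q_T$, with least element $0={?\top}$. By (A1), any two questions have a join, which separates exactly the pairs that one of them separates (ten Cate and Shan 2002, footnote 5):
$$?\phi\sqcup{?\psi}={?\bigl((y\approx z\land\phi)\lor(\neg\,y\approx z\land\psi)\bigr)},\qquad y,z\text{ new}.$$

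**Definition 1 (Answerhood).** A question is *polar* if it equals $?\alpha$ for some sentence $\alpha$. A sentence $\alpha$ is an *answer* to $q$ if $?\alpha\le q$.

The answers to $q$ form a subalgebra $\mathrm{Ans}(q)$ of the Boolean algebra $B_T$ of sentences. We write $C$ for $\mathrm{Ans}(0)$. A *complete answer* to $q$ is an ultrafilter of $\mathrm{Ans}(q)$.

A *development* of some formulas is built with connectives and quantifiers from their rigid instances and from identities between rigid terms. Here a term is rigid if all its function symbols are, and a rigid instance substitutes such terms for variables. We use the following result constantly. It does not need (A1) or (A2), and it passes from finite to infinite contexts by compactness.

**Fact (Shan and ten Cate 2002).** The questions $?\phi_1,\dots,?\phi_m$ jointly entail $?\psi$ iff $\psi$ is equivalent, given the context, to a development of $\phi_1,\dots,\phi_m$ with no further free variables.

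So syntax determines entailment. For assertions, very little can be recovered in the other direction. Coins make $B_T$ atomless, so all contexts give isomorphic algebras $B_T$, and automorphisms carry any contingent sentence to any other.

Are questions different? Suppose we are handed $Q_T$ with the labels removed. Can we tell which questions are polar, what answers what, and how many *wh*-phrases a question needs? We begin with answerhood.

## 2 An order-theoretic characterization of answerhood

Rigid symbols are allowed in this section. We first record three tools. A tuple of worlds on one frame is regarded as a single structure, with one copy of the non-rigid symbols for each world.

**Lemma 1 (Gluing).** Let $(w_1,\dots,w_m)$ and $(v_1,\dots,v_n)$ be tuples of worlds, each on one frame. Suppose $w_1$ and $v_1$ satisfy the same answers to $q$. Then the tuples can be replaced by elementarily equivalent ones so that all the worlds lie on one frame and $w_1,v_1$ lie in one cell of $q$.

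*Proof.* Let $q={?\phi}$. Give the tuples disjoint non-rigid vocabularies, and add a shared predicate, interpreted as $\phi^{w_1}$ in the first and as $\phi^{v_1}$ in the second. Sentences in the shared vocabulary express answers to $q$, so the two structures agree on them. By Robinson's joint consistency theorem (Chang and Keisler 1990), their complete theories have a common model. ∎

**Lemma 2 (Naming).** Let $w_1,\dots,w_m$ be pairwise separated by $q$. After reinterpreting finitely many fresh constants, there are a question $s$ that separates no two of these worlds, and answers $\alpha_i$ to $q\sqcup s$, such that $w_j\models\alpha_i$ iff $i=j$.

*Proof.* Let $q={?\phi}$. For each pair $j<k$, choose a tuple on which $\phi^{w_j}$ and $\phi^{w_k}$ differ, and let fresh constants $\vec c_{jk}$ denote it in all $m$ worlds. Let $s$ be the join of the questions $?x\approx c$ for these constants. Let $\alpha_i$ list the truth values of the sentences $\phi(\vec c_{jk})$ in $w_i$. ∎

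**Lemma 3.** Suppose exactly one of the sentences $\alpha_1,\dots,\alpha_m$ holds in each world, and $s\le t\le s\sqcup{?\alpha_1}\sqcup\dots\sqcup{?\alpha_m}$. Then there are answers $\delta_{ij}=\delta_{ji}$ to $s$ such that:

- if $w\models\alpha_i$ and $v\models\alpha_j$ lie in one cell of $s$, then $t$ separates them iff $w\models\delta_{ij}$;
- $\delta_{ii}=\bot$, and $\delta_{ij}$ implies $\delta_{ik}\lor\delta_{jk}$.

*Proof.* Let $s={?\phi}$. By the Fact, $t={?\psi}$ for a development $\psi$ of $\phi$ and the $\alpha_i$. Replacing $\alpha_i$ by $\top$ and the other $\alpha_j$ by $\bot$ gives a development $\vartheta_i$ of $\phi$, and $\psi$ is equivalent to $\bigvee_i(\alpha_i\land\vartheta_i)$. Take $\delta_{ij}=\neg\forall\vec x(\vartheta_i\leftrightarrow\vartheta_j)$. ∎

The same substitution shows that the answers to a join of polar questions $?\beta_1,\dots,?\beta_k$ are the Boolean combinations of the $\beta_i$ and members of $C$.

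It is tempting to describe a polar question as one with at most two cells. But on a three-element domain, *Which way does this cyclic order run?* has two cells, and no sentence about the cyclic order tells them apart. What distinguishes a polar question is that we can split one of its cells and leave the other whole. In the next theorem, (b) bounds the cells of each question by two, and (c) bounds the cells of their join by three.

**Theorem 1.** Assume (A1) and (A2). A question $p$ is polar iff there are $p_2,p_3$ such that, with $p_1=p$:

- **(a)** Each $p_i$ is below the join of the other two. For $j=2,3$, the only common lower bound of $p$ and $p_j$ is $0$.
- **(b)** For all $s$ and $i$, if $t,t',t''\in[s,\,s\sqcup p_i]$ and $t\le t'\sqcup t''$, then $t$ is the join of a common lower bound of $t,t'$ and a common lower bound of $t,t''$.
- **(c)** For all $s$, every $t\in[s,\,s\sqcup p_1\sqcup p_2]$ has the form $t_1\sqcup t_2\sqcup t_3$ with $t_i\le s\sqcup p_i$.

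In particular, one first order formula in $\le$ defines the polar questions in every $Q_T$.

*Proof.* Suppose $p={?\alpha}$. Take a coin $\sigma$, and put
$$\alpha_1=\alpha,\qquad \alpha_2=\neg\alpha\land\sigma,\qquad \alpha_3=\neg\alpha\land\neg\sigma,\qquad p_i={?\alpha_i}.$$
The first half of (a) is clear. If $t\le p$ separates two worlds, it still does so after we make $\sigma$ false in both. Then $p_2$ does not separate them, so $t\not\le p_2$. For $p_3$, make $\sigma$ true instead.

By Lemma 3, each member of $[s,s\sqcup p_i]$ has the form $t(\delta)=s\sqcup{?(\alpha_i\land\delta)}$ with $\delta\in\mathrm{Ans}(s)$. If $t(\delta)\le t(\delta')\sqcup t(\delta'')$, then $t(\delta)=t(\delta\land\delta')\sqcup t(\delta\land\delta'')$. This gives (b).

For (c), apply Lemma 3 and put $t_i=s\sqcup{?(\alpha_i\land\delta_{ij}\land\delta_{ik})}$, where $\{i,j,k\}=\{1,2,3\}$. Within a cell of $s$, the join of the $t_i$ separates an $\alpha_i$-world from an $\alpha_j$-world iff $\delta_{ij}\land(\delta_{ik}\lor\delta_{jk})$ holds, that is, iff $\delta_{ij}$ holds. So the join is $t$.

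Conversely, assume (a)–(c). Any two of the $p_i$ have the same join $r$. We proceed in four steps.

*Each $p_i$ has at most two cells on any frame.* Otherwise apply Lemma 2 to three worlds pairwise separated by $p_i$. Put $t=s\sqcup{?(\alpha_1\lor\alpha_2)}$, $t'=s\sqcup{?\alpha_1}$ and $t''=s\sqcup{?\alpha_2}$. A common lower bound of $t$ and $t'$ separates none of the three worlds, and the same holds for $t$ and $t''$. Since $t$ separates two of them, (b) fails.

*The question $r$ has at most three cells on any frame.* Suppose it separates $w_1,\dots,w_4$ pairwise. By the first step, each $p_i$ divides these worlds into two pairs. Apply Lemma 2 to $r$, and decompose $t=s\sqcup{?\alpha_1}$ as in (c). Since $t_i\le t$, the worlds $w_2,w_3,w_4$ lie in one cell of $t_i$. Since $t_i\le s\sqcup p_i$, that cell also contains $w_1$. So $t$ does not separate $w_1$ from $w_2$, a contradiction.

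*Worlds separated by $p$ disagree on some answer to $p$.* Suppose instead that $p$ separates $w,v$ and that both satisfy the complete answer $u$. Any world satisfying $u\cap C$ can be glued to $(w,v)$ over $0$. It then falls in the $p$-cell of $w$ or of $v$, so it satisfies $u$.

Let $j\in\{2,3\}$ and $p_j={?\phi_j}$. Suppose two worlds satisfying $u\cap C$ lie in one cell of $p$ but are separated by $p_j$. Glue one copy of this pair to $w$ over $p$, and another copy to $v$. This gives four cells of $r$, which is impossible.

By compactness, then, there is $\gamma\in u\cap C$ such that no such pair satisfies $\gamma$. Hence $?(\gamma\land\phi_j)$ lies below both $p$ and $p_j$, and is $0$ by (a). So neither $p_2$ nor $p_3$ separates $w,v$. This contradicts $p\le p_2\sqcup p_3$.

*The question $p$ is polar.* By the third step and compactness, $p={?\beta_1}\sqcup\dots\sqcup{?\beta_m}$, where we may assume that exactly one $\beta_i$ holds in each world. By gluing over $0$ and the first step, each ultrafilter of $C$ is consistent with at most two of the $\beta_i$. By compactness, there is a finite partition $\gamma_1,\dots,\gamma_k$ of $\top$ in $C$ such that each $\gamma_l$ is consistent with one or two of them. Choose one, say $\beta_{i(l)}$. Then $p={?\bigvee_l(\gamma_l\land\beta_{i(l)})}$. ∎

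A polar question does not distinguish a sentence from its negation, or even from its symmetric difference with a member of $C$. The order as a whole removes this ambiguity. The proof adapts the reconstruction of a Boolean algebra from its subalgebras (Sachs 1962) to subalgebras that contain $C$.

**Theorem 2.** Let $T,T'$ satisfy (A1) and (A2), and let $F\colon Q_T\to Q_{T'}$ be an order isomorphism. There is a unique Boolean isomorphism $h\colon B_T\to B_{T'}$ with $F(?\alpha)={?h(\alpha)}$ for all $\alpha$. Moreover,
$$h[\mathrm{Ans}(q)]=\mathrm{Ans}(Fq),\qquad\qquad q\le_\chi r\iff Fq\le_{h(\chi)}Fr.$$

*Proof.* Call a set of polar questions *closed* if it contains every polar question below a finite join of its members, the empty join included. By the remark after Lemma 3, the closed sets correspond to the subalgebras of $B_T$ that contain $C$. By Theorem 1, $F$ induces an isomorphism between these lattices of subalgebras for $T$ and for $T'$.

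Group the points of the Stone space of $B_T$ into *fibres* according to their restrictions to $C$. Coins make every fibre infinite. An *edge* is a two-element subset of a fibre. For an edge $e$, let $A_e$ consist of the sentences that have the same truth value at both its points.

Every proper subalgebra containing $C$ lies in some $A_e$, by Stone duality. Since clopen sets realize every pattern on finitely many points, we obtain two facts:

- The $A_e$ are pairwise incomparable, so they are exactly the maximal proper subalgebras containing $C$.
- Distinct edges $e,e'$ meet iff $A_e\cap A_{e'}\subseteq A_{e''}$ for some third edge $e''$.

Thus $F$ induces a bijection of edges that preserves meeting in both directions. The maximal infinite families of pairwise meeting edges are the families of all edges through a point (compare Whitney 1932). So this bijection comes from a unique bijection $f$ of points, which maps fibres onto fibres. By construction:

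$(*)$ If $F(?\alpha)={?\beta}$, then on each fibre $f[\alpha]$ coincides with $\beta$ or with $\neg\beta$.

We show that $f$ maps clopen sets to clopen sets. Suppose first that $\alpha$ and $\neg\alpha$ both meet every fibre. Let $\alpha_1=\alpha$ and $\alpha_2=\neg\alpha\land\sigma$ for a coin $\sigma$, and let $F(?\alpha_i)={?\beta_i}$. By $(*)$, exactly one of the four conjunctions $\pm\beta_1\land\pm\beta_2$ is empty on each fibre.

By compactness, the fibres on which a given conjunction is empty form an open subset of the Stone space of $C'$, the algebra of answers to $0$ for $T'$. These four open sets partition that space, so they are clopen. Taking symmetric differences with members of $C'$, we may therefore assume that $\beta_1\land\beta_2$ is always the empty one. Since $f[\alpha_1]$ and $f[\alpha_2]$ are disjoint, $(*)$ gives $f[\alpha_1]=\beta_1$.

An arbitrary sentence $\alpha$ is the symmetric difference of $\sigma$ and $\alpha\mathbin\triangle\sigma$, and both are of the kind just treated. So $f$ preserves clopen sets, and by symmetry so does $f^{-1}$. Put $h(\alpha)=f[\alpha]$. Worlds on one frame have their theories in one fibre, so $(*)$ gives $F(?\alpha)={?h(\alpha)}$.

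Any $h$ with this property induces the same bijection of edges, hence the same $f$. This proves uniqueness. The claim about answers is immediate.

For the last claim, it suffices to show that $q\le_\chi r$ iff, for all $s$, every answer to $q\sqcup s$ is equivalent given $\chi$ to an answer to $r\sqcup s$. The forward direction is the Fact for $T\cup\{\chi\}$. If $q\not\le_\chi r$, take two $\chi$-worlds separated by $q$ but not by $r$. Lemma 2 gives $s$ and an answer to $q\sqcup s$ on which they disagree, although they agree on all answers to $r\sqcup s$. ∎

## 3 Recovering the syntax of questions

In this section no symbol is rigid, so a frame is just a domain.

**Definition 2 (Translation).** A *translation* from $T$ to $T'$ is a bijection $\tau$ from formulas modulo $T$ to formulas modulo $T'$ that fixes the formulas $x\approx y$ and commutes with connectives and quantifiers.

A translation exists iff the two theories are definitionally equivalent (Henkin, Monk and Tarski 1985). Substitution of variables is definable from $\exists$ and $\approx$, so translations preserve developments. By the Fact, each translation therefore *induces* an isomorphism $?\phi\mapsto{?\tau\phi}$ from $Q_T$ to $Q_{T'}$.

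One translation from $T$ to itself induces the identity for a special reason. The *swap* exchanges the two entities in every extension on a two-element domain, and does nothing on other domains.

**Theorem 3.** Let $T,T'$ satisfy (A1) and (A2), with no rigid symbols.

1. Suppose $T$ has no six-element world, or has one that admits a transposition as an automorphism. Then every isomorphism $Q_T\to Q_{T'}$ is induced by a translation.
2. For every $T$, the automorphisms of $Q_T$ induced by translations form a subgroup of index at most two. Index two occurs.
3. Two translations that induce the same isomorphism are equal or differ by the swap.

The proof runs as follows. We recover the size of the domain by counting cells. We then recognize questions like *Who is John?* by their symmetries, and this is where six is special. Finally, we treat a formula as a map from tuples of names to sentences, and apply Theorem 2. Fix $F$ and $h$ as in that theorem.

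### 3.1 Sizes

The *size* of a world is its cardinality if that is finite, and $\infty$ otherwise. The algebra $C$ consists of the pure identity sentences, so its ultrafilters are the sizes of worlds. In particular, each complete answer has a size.

For a complete answer $u$ to $q$, let $N(q,u)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of finite lists of worlds that lie on one frame, satisfy $u$, and are pairwise separated by $q$.

For $q={?\phi}$ and a world $w$ with domain $D$, let $G(q,w)$ be the automorphism group of $(D,\phi^w)$. By the Fact, it depends only on $q$ and $w$. If $w$ is finite and satisfies $u$, then $u$ determines $(D,\phi^w)$ up to isomorphism, so
$$N(q,u)=[\mathrm{Sym}(D):G(q,w)].\tag{1}$$

**Lemma 4.** $N(Fq,h[u])=N(q,u)$, and $h$ preserves sizes.

*Proof.* We have $N(q,u)\ge m$ iff, for some $s$, there are $m$ complete theories containing $u$ that agree on $\mathrm{Ans}(s)$ and pairwise disagree on $\mathrm{Ans}(q\sqcup s)$. One direction is Lemma 2, and the other is repeated gluing over $s$. By Theorem 2, this condition is preserved.

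The largest value of $N$ in a finite size $n$ is $n!$, by (1) and by naming all the entities. In size $\infty$ it is $\infty$. These values distinguish the sizes. ∎

### 3.2 Names

A *name* is a formula $a(x)$ that holds of exactly one entity in each world. We use names like terms, and identify a constant $c$ with the name $x\approx c$. For names $a,b$, the answers to $?a\sqcup{?b}$ are generated by $C$ and $a\approx b$.

Call $q$ *mute* if $\mathrm{Ans}(q)=C$. For example, *Who is John?* is mute, because we have no rigid terms to answer it with. By Theorem 2, $F$ preserves muteness.

Call $q={?\phi}$ *pointed at $w$* if $G(q,w)$ is the stabilizer of an entity. This is expressed by an answer to $q$: some transposition fails to preserve $\phi^w$, and for some $x$, all transpositions fixing $x$ preserve it. Indeed, a relation invariant under all transpositions of a set is invariant under all its permutations, and point stabilizers are maximal subgroups. For mute $q$, being pointed therefore depends only on the size.

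**Lemma 5.** A question is $?a$ for some name $a$ iff it is mute and pointed in every size.

*Proof.* The forward direction is clear. Conversely, let $q={?\phi}$ be mute and pointed. In worlds of size at least three, let $a$ be the unique $x$ such that all transpositions fixing $x$ preserve $\phi^w$. The structures $(D,\phi^w)$ of size two are all isomorphic and have no nontrivial automorphism. So one development of $\phi$ picks out an entity in each of them, and we let $a$ be that entity. Then $?a\le q$.

In each world, whether $\phi(\vec x)$ holds depends only on the identities among $\vec x$ and $a$. Which patterns of identities satisfy $\phi$ is recorded by answers to $q$, and so depends only on the size. Hence $q\le{?a}$. ∎

We need two standard results on permutation groups (see Dixon and Mortimer 1996).

- A subgroup of index $n$ in $S_n$ is a point stabilizer, except that $S_6$ has one further conjugacy class of such subgroups. Its members are sharply 3-transitive, and an outer automorphism exchanges the two classes.
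- (Jordan–Wielandt.) A primitive group on an infinite set that contains a nontrivial permutation of finite support contains all even permutations of finite support.

**Lemma 6.** Let $G\ne\mathrm{Sym}(D)$ be the automorphism group of a relation $R$ on an infinite set $D$. Suppose each product $\pi$ of at most three transpositions lies in $\rho G$ for some $\rho$ that is a transposition or the identity. Then $G$ is a point stabilizer.

*Proof.* For any $G$-invariant relation $E$, we have $\pi E=\rho E$. If an invariant set and its complement both had at least two elements, we could let $\pi$ move two elements out of the set, which no $\rho$ does. So $G$ has an orbit $\Omega$ that omits at most one point.

Suppose $G$ preserves a nontrivial proper equivalence relation $E$ on $\Omega$. Its classes have equal size and $\Omega$ is infinite. So we can choose nine distinct points $x_i,y_i,z_i$ ($i=1,2,3$) with $x_iEy_i$ but not $x_iEz_i$. For $\pi=\prod_i(y_i\,z_i)$, the relations $\pi E$ and $E$ differ on three disjoint pairs. But $\rho E$ and $E$ differ only on pairs that meet the support of $\rho$, a contradiction. So $G$ is primitive on $\Omega$.

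Taking $\pi$ to be a product of three disjoint transpositions gives a nontrivial element $\rho\pi\in G$ of finite support. Hence $G$ contains all even permutations of $\Omega$ of finite support. On any finite tuple, every permutation of $\Omega$ agrees with one of these. So $G=\mathrm{Sym}(\Omega)$, and $\Omega\ne D$. ∎

**Lemma 7.** For every name $a$, the question $p=F(?a)$ is mute, and it is pointed in every size other than six.

*Proof.* Muteness is preserved. In finite size $n$, Lemma 4 and (1) show that $G(p,w)$ has index $n$. This settles the finite case.

Suppose there are infinite worlds, and let $p={?\phi}$. Take six fresh constants, and let $\pi=(c_1\,d_1)(c_2\,d_2)(c_3\,d_3)$, where transposing an entity with itself means the identity. Let $\phi^\pi$ define the image under $\pi$ of the extension of $\phi$. With a coin $\sigma$, put
$$p'={?\phi^\pi},\qquad r={?\bigl((\sigma\land\phi)\lor(\neg\sigma\land\phi^\pi)\bigr)}.$$
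In each world, the extensions of these two formulas are isomorphic to that of $\phi$. So $p'$ and $r$ are mute. Also, $r$ is equivalent to $p$ given $\sigma$, and to $p'$ given $\neg\sigma$.

Let $\chi=h^{-1}(\sigma)$. Both $\chi$ and $\neg\chi$ hold in worlds of every size. By Theorem 2, the mute question $F^{-1}r$ is equivalent to $?a$ given $\chi$, and to the mute question $F^{-1}p'$ given $\neg\chi$. Questions that are equivalent given a sentence have the same group in the worlds satisfying it, by the Fact. So $F^{-1}r$ is pointed in every size, and hence so is $F^{-1}p'$.

By Lemma 5, $F^{-1}p'={?b}$ for a name $b$. Now $?a\sqcup{?b}$ has at most two complete answers of size $\infty$. The same is therefore true of $p\sqcup p'$.

Let $w$ be infinite. If $G(p,w)$ were the full symmetric group, then by muteness one pure identity formula would define $\phi$ in all infinite worlds. We would then have $N=1$ for $p$ in size $\infty$, whereas $N=\infty$ for $?a$. So some transposition lies outside $G(p,w)$.

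Consider three mutually exclusive answers to $p\sqcup p'$:

- the extensions of $\phi$ and $\phi^\pi$ are equal;
- they are unequal, but some transposition carries one to the other;
- neither of these is the case.

By choosing the values of the six constants, we can make the first true in an infinite world, and likewise the second. So the third holds in no infinite world. Since the constants are fresh, $G(p,w)$ satisfies the hypothesis of Lemma 6. ∎

Call $F$ *ordinary* if $F(?a)$ is the question of a name for every name $a$.

**Lemma 8.** The inverse of an ordinary isomorphism is ordinary. The ordinary automorphisms of $Q_T$ form a subgroup of index at most two. Under the hypothesis of Theorem 3(1), $F$ is ordinary.

*Proof.* If there are no six-element worlds, everything follows from Lemmas 4, 5 and 7. Otherwise, consider the mute questions that have $N=6$ in size six. They are of at most two *kinds*, according to whether their group in that size is a point stabilizer or is transitive.

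Two conjugate subgroups of index six in $S_6$ intersect in a subgroup of index $6$ or $30$. Two non-conjugate ones intersect in a subgroup of index $36$. By (1), applied to the join of two questions, and Lemma 4, both $F$ and $F^{-1}$ preserve sameness of kind.

By Lemmas 5 and 7, $F$ is ordinary iff it maps the first kind to the first kind. This gives the first two claims.

Finally, suppose a transposition is an automorphism of a six-element world $w$ of $T$. It then belongs to every $G(q,w)$. A sharply 3-transitive group of degree six contains no transposition, so $Q_T$ has no questions of the second kind. Hence $F^{-1}$ is ordinary, and so is $F$. ∎

### 3.3 Translations

Translations preserve names, so they induce ordinary isomorphisms. We now prove the converse.

**Lemma 9.** Every ordinary isomorphism is induced by a translation.

*Proof.* For a name $a$, let $a^*$ denote the other entity in two-element worlds, and the same entity elsewhere. Then $?a={?b}$ iff $b\in\{a,a^*\}$. Indeed, if $?a={?b}$, then the stabilizers of $a$ and $b$ coincide, and the truth of $a\approx b$ depends only on the size.

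We first match up the names. For each $a$, choose a name $a'$ with $F(?a)={?a'}$. Since $h$ maps $\mathrm{Ans}(?a\sqcup{?b})$ onto $\mathrm{Ans}(?a'\sqcup{?b'})$, in each size $h(a\approx b)$ is equivalent to $a'\approx b'$ or to its negation.

Fix a name $a_0$. Replacing $a'$ by $(a')^*$ where necessary, arrange that $h(a\approx a_0)$ is equivalent to $a'\approx a_0'$ in size two. In that size, $a\approx b$ is equivalent to $a\approx a_0\leftrightarrow b\approx a_0$. So $h(a\approx b)$ is equivalent to $a'\approx b'$ in size two, for all $a,b$. Together with Lemma 8, this makes $a\mapsto a'$ a bijection between the names of $T$ and those of $T'$.

We claim that
$$h(a\approx c)=(a'\approx c')\qquad\text{whenever the constant $c$ is fresh for $a$.}\tag{2}$$
Take another fresh constant $d$, and fix a size of at least three. The truth values of $(a\approx c,\ a\approx d,\ c\approx d)$ range over
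$$V=\{111,\,100,\,010,\,001,\,000\},$$
and so do those of the $h$-images. The truth values of $(a'\approx c',\ a'\approx d',\ c'\approx d')$ then range over a translate $V+e$ in $\mathbb F_2^3$. By transitivity of identity, $V+e\subseteq V$, so $V+e=V$. Since $|V|$ is odd, $e=0$. This proves (2).

Now let $\phi(x_1,\dots,x_k)$ be a formula, and let $F(?\phi)={?\psi}$. Take distinct fresh constants $\vec c$. The sentence $h(\phi(\vec c))$ answers $?\psi\sqcup{?c_1'}\sqcup\dots\sqcup{?c_k'}$. By the Fact, it equals $\phi'(\vec c\,')$ for some development $\phi'(\vec x)$ of $\psi$. We claim that
$$h(\phi(\vec a))=\phi'(\vec a')\qquad\text{for all tuples of names $\vec a$.}\tag{3}$$

Suppose first that $\vec c$ is also fresh for $\vec a$. Let $\varepsilon$ be the symmetric difference of the two sides of (3). Then $h^{-1}(\varepsilon)$ answers $?\phi\sqcup{?a_1}\sqcup\dots\sqcup{?a_k}$, so its truth value does not depend on the interpretation of $\vec c$.

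By (2), $h(\vec a\approx\vec c)=(\vec a'\approx\vec c\,')$. Given this sentence, the two sides of (3) are equivalent to $h(\phi(\vec c))$ and $\phi'(\vec c\,')$, which are equal. So $h^{-1}(\varepsilon)$ is inconsistent with $\vec a\approx\vec c$. But any world can be made to satisfy $\vec a\approx\vec c$ by reinterpreting $\vec c$. Hence $\varepsilon=\bot$.

For general $\vec a$, take constants $\vec d$ fresh for $\phi$, $\vec c$ and $\vec a$. The case just proved gives (3) for $\vec d$. Repeating the argument with $\vec d$ in place of $\vec c$ gives it for $\vec a$.

Since $\vec a'$ can be a tuple of fresh constants, (3) determines $\phi'$ uniquely. Put $\tau\phi=\phi'$. We check that $\tau$ is a translation.

- *Connectives.* These are preserved by (3) and uniqueness.
- *Quantifiers.* In $B_T$, the sentence $\exists x\,\phi(x,\vec a)$ is the least upper bound of the sentences $\phi(b,\vec a)$, as $b$ ranges over names. To see this, take $b$ fresh for a given upper bound. (This is the familiar treatment of quantifiers in Rasiowa and Sikorski 1963.) The same holds in $B_{T'}$, and $h$ preserves least upper bounds. So $\tau\exists x\phi=\exists x\,\tau\phi$.
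- *Identity.* Since $?x\approx y$ is $0$, the formula $\tau(x\approx y)$ is a pure identity formula. By (2) and (3), its instance at $(c',d')$ is $c'\approx d'$, for fresh $c,d$. This sentence takes both truth values in every size, so $\tau(x\approx y)$ is $x\approx y$.
- *Bijectivity.* The same construction applies to $F^{-1}$, $h^{-1}$ and the inverse bijection of names. By uniqueness, it yields an inverse of $\tau$.

Finally, $\tau\phi$ is a development of $\psi$, so $?\tau\phi\le F(?\phi)$. Symmetrically, $?\phi\le F^{-1}(?\tau\phi)$. Hence $F(?\phi)={?\tau\phi}$. ∎

*Proof of Theorem 3.* Lemmas 8 and 9 give (1) and the bound in (2).

For (3), suppose $\tau$ induces the identity on $Q_T$. By uniqueness in Theorem 2, it fixes every sentence. It sends each name $a$ to $a$ or $a^*$. Since it fixes all sentences $a\approx b$, it makes the same choice for all names. The equations $(\tau\phi)(\tau\vec a)=\phi(\vec a)$ then force $\tau$ to be the identity or the swap.

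It remains to give an example of index two. Let the signature consist of constants $c_1,\dots,c_6,d_1,d_2,\dots$, and let $T$ say that $c_1,\dots,c_6$ are distinct and exhaust the domain. It suffices to consider the domain $D=\{1,\dots,6\}$. A world is a pair $(g,z)\in S_6\times D^{\mathbb N}$, where $c_i$ denotes $g(i)$ and $d_j$ denotes $g(z_j)$. Permutations of $D$ act by left multiplication on $g$.

The questions correspond exactly to the invariant equivalence relations on worlds that depend on only finitely many $z_j$. Indeed, given such a relation, consider the condition "the world with $c_i=x_i$ and $d_j=y_j$ is equivalent to this one". It is an invariant condition on finitely many constants and variables, so a Boolean combination of identities expresses it. Its extension in a world encodes that world's equivalence class.

For an outer automorphism $\theta$ of $S_6$, the bijection $(g,z)\mapsto(\theta g,z)$ permutes these relations. It therefore gives an automorphism of $Q_T$. The cells of $?c_1$ are given by the left cosets of a point stabilizer $H$, and the cells of its image by the left cosets of $\theta H$. So the groups of the image are transitive, and the automorphism is not ordinary. ∎

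In this example, the image of *Who is $c_1$?* needs at least four free variables. A relation of arity at most three that is invariant under a 3-transitive group is invariant under all of $S_6$.

By contrast, the minimal context satisfies the hypothesis of Theorem 3(1). To see this, take a six-element world in which all predicates are empty and all function symbols have the same constant value. Translations preserve the variables on which a formula depends, so we obtain the following.

**Corollary 1.** Under the hypotheses of Theorem 3(1), the orders $Q_T$ and $Q_{T'}$ are isomorphic iff $T$ and $T'$ are definitionally equivalent, their unmentioned symbols being counted as part of their signatures. Every isomorphism preserves the least number of *wh*-phrases (free variables) needed to ask a question. In the minimal context without rigid symbols, $\mathrm{Aut}(Q_T)$ is the group of translations from $T$ to itself, modulo the swap.

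For instance, the theory of an infinite set and the theory of dense linear orders, each with infinitely many constants added, have isomorphic algebras of assertions. Their orders of questions are not isomorphic, because finitely many constants do not define a linear order on an infinite set.

## 4 Comparing reconstruction theorems

### 4.1 Questions and subalgebras

Earlier work characterizes and axiomatizes entailment between given questions (Shan and ten Cate 2002; ten Cate and Shan 2007). Van Benthem (2026) surveys its connection with Beth definability. A closely related order is studied in database theory as determinacy (Nash, Segoufin and Vianu 2010). In this work, the formulas are part of the data.

The closest results on the bare order are propositional. Ore (1942) determined the automorphisms of partition lattices, and Sachs (1962) showed that a Boolean algebra is determined by its lattice of subalgebras. Harding, Heunen, Lindenhovius and Navara (2019) extended the latter result to orthoalgebras, under a mild nondegeneracy condition.

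Without rigid symbols, the Fact identifies $Q_T$ with the order of finitely generated subalgebras of the Lindenbaum cylindric algebra of $T$. Theorem 3 is thus a counterpart of Sachs's theorem for logic with quantifiers. We know of no earlier one. The added difficulty is that we are told neither which subalgebras are generated by sentences nor what the individuals are.

### 4.2 Theories

Andréka, Madarász, Németi and Székely (2022) recover a theory up to definitional equivalence from its models, with their universes, isomorphisms and ultraproducts. Ben Yaacov (2021) recovers a complete theory up to bi-interpretability from a topological groupoid. Our invariant is a countable partial order with no further structure. In exchange, we require unmentioned constants.

For a single structure, the analogous order is the lattice of reducts (Semenov, Soprunov and Uspensky 2014). That lattice can be very small, and the constants are what make our order informative.

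### 4.3 The assumptions

Theorem 1 fails without (A2). Let the context say that the domain is infinite, and let the signature consist of one non-rigid constant or of one proposition letter. Both orders have two elements, but the top element is polar only in the second.

Theorem 3 fails with rigid symbols. Let $a,b,c$ be rigid constants, let all other symbols be non-rigid constants, and let $T$ say that $a,b$ are distinct and everything is $a$, $b$ or $c$. There are three frames up to isomorphism, two of size two and one of size three. On each of them, every question is a join of polar questions. So $Q_T$ is the product of three copies of the order of finite subalgebras of the countable atomless Boolean algebra. Permuting the factors can exchange sizes two and three, which no translation does.

## 5 Conclusion

We asked how much of a first order language survives when only entailment between its questions is kept. Under (A1) and (A2), the order determines

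1. which questions are polar;
2. the algebra of assertions, together with answerhood and entailment in context; and
3. if no symbol is rigid and the proviso on six-element worlds holds, the language itself up to translation.

The two anomalies, at sizes two and six, come from the only finite symmetric groups that have a nontrivial centre or an outer automorphism.

Two problems remain open. First, we have shown that the number of *wh*-phrases is invariant under the hypotheses of Theorem 3(1), but not that it is first order definable in the order. Second, Theorems 1 and 2 allow rigid symbols, and we do not know what should replace translations in Theorem 3 when such symbols are present.
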